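\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\sxd}{sxd}
\DeclareMathOperator{\fw}{fw}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\coker}{coker}

\title{Sparse semidefinite cones with smaller blocks\\ than any chordal decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

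\begin{document}
\maketitle

\begin{abstract}
A sparse semidefinite program is usually decomposed by passing to a chordal extension of its sparsity graph. At best, this represents the underlying cone using positive semidefinite blocks whose order is the treewidth plus one. For complete graphs, results of Fawzi, Averkov, and Saunderson show that no lifted representation can use smaller blocks.

This paper shows that for almost all regular graphs of any fixed degree at least three, chordal decomposition is suboptimal by an unbounded factor. These graphs have treewidth linear in the number $n$ of vertices, but the smallest block order in an exact lift lies between $\Omega(n/\log n)$ and $O(n(\log\log n)^2/\log n)$. The upper bound holds for all graphs of bounded degree and logarithmic girth, and uses superpolynomially many blocks. The lower bound holds for all expanders of bounded degree and any finite number of blocks. For every graph in which some vertex is adjacent to all the others, we identify the smallest block order exactly: it is the largest factor width of a matrix in the cone.
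\end{abstract}

\section{Introduction}

A real symmetric matrix has \emph{pattern} $G=(V,E)$ if its rows are indexed by $V$ and its nonzero off-diagonal entries lie on edges of $G$. A semidefinite program whose data have pattern $G$ is a conic optimization problem over
\[ \cS_+(G)=\{Q\succeq 0\;:\;Q\text{ has pattern }G\}, \]
or over the dual cone, which consists of the partial matrices that have a positive semidefinite completion. One would like to replace such a cone by a product of small cones $\cS_+^k$ of $k\times k$ positive semidefinite matrices. The following definition allows for every exact reformulation of this kind.

\begin{definition}[\cite{GPT,Ave}]
A closed convex cone $C$ has a \emph{$K$-lift} if $C=\pi(K\cap L)$ for a linear map $\pi$ and a subspace $L$. The \emph{semidefinite extension degree} $\sxd(C)$ is the least $k$ such that $C$ has an $(\cS_+^k)^m$-lift for some finite $m$. We abbreviate $\sxd(\cS_+(G))$ to $\sxd(G)$.
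\end{definition}

Earlier work gives the following information about this parameter.
\begin{itemize}
\item If $G$ is chordal, every matrix in $\cS_+(G)$ is a sum of positive semidefinite matrices supported on cliques~\cite{AHMR,GJSW}. Using the best chordal extension gives $\sxd(G)\le\tw(G)+1$ for every graph, where $\tw$ denotes treewidth.
\item For the complete graph, $\sxd(K_n)=n$. Fawzi~\cite{Faw} proved this for $n=3$, and Averkov~\cite{Ave} for all $n$. Saunderson~\cite{Sau} showed that their obstruction, neighborliness, also rules out products of arbitrary cones with short chains of faces.
\item It follows that $\sxd(G)$ is at least the order of the largest clique minor of $G$ (see Lemma~\ref{lem:minor}). For graphs of bounded degree on $n$ vertices, this lower bound is only $O(\sqrt n)$, while the treewidth can be linear in $n$.
\end{itemize}

Chordal decomposition is the first example in~\cite{Sau} of a useful lift. Here we ask whether its block order is optimal, at least up to a constant factor. The survey~\cite{ZFP} suggests abandoning chordality when the cliques become too large, and lists special classes of matrices for which this can be done. Related lower bounds concern specially constructed $0/1$ sets of given treewidth~\cite{FMP} and approximations of the dense cone~\cite{SP}.

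We show that the answer is negative for almost every regular graph of fixed degree at least three, and we determine the correct block order for these graphs up to a factor $O((\log\log n)^2)$.

\subsection{Factor width, girth, and our main results}

\subsubsection{Factor width}
The \emph{factor width} $\fw(Q)$ of $Q\succeq0$ is the least $k$ such that $x^TQx$ is a sum of squares of linear forms, each involving at most $k$ variables~\cite{BCPT}. Define
\[ \fw(G)=\max\{\fw(Q)\;:\;Q\in\cS_+(G)\}. \]
The supports of the linear forms are unrestricted, so entries outside $G$ may appear and then cancel. Let $\widehat G$ be obtained from $G$ by adding a vertex adjacent to all the others.

\begin{theorem}\label{thm:exact}
Every graph $G$ satisfies $\sxd(G)\le\fw(G)$ and
\[ \sxd(\widehat G)=\fw(\widehat G)=\fw(G)+1. \]
\end{theorem}

\subsubsection{Girth and expansion}
The \emph{girth} of a graph is the length of its shortest cycle. Our central result says that large girth forces small factor width, however large the treewidth may be. It makes no assumption on the conditioning or the signs of the matrices.

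\begin{theorem}\label{thm:upper}
For each $\Delta$ there is a constant $C$ such that the following holds. If $G$ has $n$ vertices, maximum degree at most $\Delta$, and girth at least $g$, where $3\le g\le\log n$, then
\[ \sxd(G)\le\fw(G)\le C\,\frac{n(\log g)^2}{g}. \]
\end{theorem}

A graph on $n$ vertices is an \emph{$\alpha$-expander} if at least $\alpha|Y|$ edges leave each set $Y$ of at most $n/2$ vertices. The next result shows that Theorem~\ref{thm:upper} is sharp apart from the factor $(\log g)^2$.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item There is $c>0$ such that for all $n\geq 1$ and $g\ge3$, some graph with $n$ vertices, maximum degree at most three, and girth at least $g$ has $\sxd(G)\ge cn/g$.
\item For all $\Delta$ and $\alpha>0$ there is $c>0$ such that every $\alpha$-expander with $n\ge2$ vertices and maximum degree at most $\Delta$ has $\sxd(G)\ge cn/\log n$.
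\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:random}
Fix $d\ge3$, and let $G$ be a uniformly random $d$-regular graph on $n$ vertices. There are $c,C>0$, depending only on $d$, such that with probability tending to one,
\[ \tw(G)\ge cn\qquad\text{and}\qquad c\,\frac{n}{\log n}\le\sxd(G)\le C\,\frac{n(\log\log n)^2}{\log n}. \]
\end{corollary}

To prove Theorem~\ref{thm:upper}, we rescale a matrix using a Green's function on the covering tree of $G$. After a small set of indices is deleted, a local change of variables makes the matrix well conditioned, so that it has a sparse approximate square root. The deleted set depends on the matrix, a freedom that a fixed chordal extension does not offer. To prove Theorem~\ref{thm:lower}, we combine Theorem~\ref{thm:exact} with a real version of the quantum Tanner codes of Leverrier and Z\'emor~\cite{LZ}.

\subsection{Notation}
Logarithms are natural. We write $Q_F$ for the principal submatrix of $Q$ on $F$, and $Q[x]$ for $\langle x,Qx\rangle$. In matrix expressions a scalar stands for a multiple of the identity, and a function on the vertices stands for a diagonal matrix. The \emph{weight} of a vector is its number of nonzero entries. The \emph{size} of a graph is $|V|+|E|$.

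\subsection{Outline}
Section~\ref{sec:con} derives Corollary~\ref{cor:random} and gives further consequences and an example. Section~\ref{sec:pre} collects the tools we need. Sections~\ref{sec:exact}, \ref{sec:upper}, and~\ref{sec:lower} prove the three theorems, and Section~\ref{sec:disc} describes what remains open.

\section{Consequences of the main results}\label{sec:con}

\subsection{Random regular graphs}
\begin{proof}[Proof of Corollary~\ref{cor:random}]
With probability tending to one, $G$ is an $\alpha$-expander for a fixed $\alpha>0$~\cite{Bol}. Its balanced vertex separators then have linear size, so its treewidth is linear. Theorem~\ref{thm:lower} gives the lower bound on $\sxd(G)$.

Let $g=\lfloor\log n/(2\log d)\rfloor$. In the configuration model the expected number of cycles shorter than $g$ is $O(d^g)=O(\sqrt n)$. So, with probability tending to one, deleting at most $n^{2/3}$ vertices leaves a graph $G'$ of girth at least $g$. Lemma~\ref{lem:schur} gives $\fw(G)\le\fw(G')+n^{2/3}$, and Theorem~\ref{thm:upper} applies to $G'$.
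\end{proof}

\subsection{Sparse nonnegative quadratics}
The cone $\cS_+(\widehat G)$ is the cone of nonnegative polynomials $x^TQx+b^Tx+c$ in which $Q$ has pattern $G$. It underlies the standard semidefinite relaxation of a quadratic program with interaction graph $G$ and arbitrary linear terms. By Theorem~\ref{thm:exact}, its optimal block order is attained by a decomposition into principal submatrices. In particular the optimal order is computable, because $\fw(G)\le k$ is a first-order sentence over the reals.

\subsection{An example on eight vertices}
The Wagner graph has vertex set $\mathbb{Z}/8$, with $i$ adjacent to $i\pm1$ and $i+4$. Its treewidth is four, so chordal decomposition needs a block of order five. We check that order four suffices. This graph plays a similar exceptional role in the realization of graphs in three dimensions~\cite{BC}.

First suppose that $M\in\cS_+^5$ has factor width five. Choose a linear functional that is negative at $M$ and nonnegative on matrices of factor width at most four. The subset of $\cS_+^5$ on which it is negative is convex and contains a matrix of rank one. By chordal decomposition it contains no matrix with a zero entry. Thus $M$ has the sign pattern of a rank-one matrix, and changing the signs of variables makes all its entries positive.

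Now let $Q\succ0$ have the Wagner pattern. Eliminating the independent vertices $0,3,5$ produces three squares in four variables each, and a Schur complement
\[ M=Q_{\{1,2,4,6,7\}}-aa^T-bb^T-cc^T, \]
where $a,b,c$ are supported on $\{1,4,7\}$, $\{2,4,7\}$, $\{1,4,6\}$. Suppose that, after changes of sign, $M$ has positive entries. From $M_{24},M_{27}>0$ we get $b_4b_7>0$, and then $M_{47}>0$ gives $a_4a_7<0$. In the same way $M_{16},M_{46},M_{14}>0$ give $a_1a_4<0$. But then $M_{17}=-a_1a_7<0$, a contradiction. Hence $\fw(M)\le4$ and $\fw(Q)\le4$.

\subsection{Comparison with neighborliness}
Let $G$ have maximum degree $\Delta$, and let $q_v$ be the rows of $Q\in\cS_+(G)$. For $X\succeq0$ we have $\langle Q,X\rangle=0$ if and only if $\sum_vX[q_v]=0$. Each term pairs two positive semidefinite matrices of order at most $\Delta+1$. By Averkov's lemma, as stated in~\cite[Lemma 4.3]{Sau}, neither $\cS_+(G)$ nor its dual is $(\Delta+1)$-neighborly with respect to arbitrarily large sets of extreme rays. So Theorem~\ref{thm:lower} cannot be obtained by applying the obstruction of~\cite{Ave,Sau} directly to these cones.

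\section{Technical preliminaries}\label{sec:pre}

\subsection{Duality and minors}
Let $C=\pi(K\cap L)$ be closed, pointed, and full-dimensional, where $K$ is a product of positive semidefinite cones of order at most $k$. Faces of $K$ are products of the same kind, so we may assume that $L$ meets the interior of $K$. Then, as in~\cite{GPT}, conic duality gives
\begin{equation}\label{eq:dual}
C^*=\{y\;:\;\pi^*y\in K+L^\perp\}.
\end{equation}
Since $C$ is full-dimensional, $\pi^*y\in L^\perp$ only if $y=0$. Thus $y$ is a linear function of the summand in $K$, and $C^*$ has a $K$-lift. By symmetry $\sxd(C)=\sxd(C^*)$. All our bounds therefore apply to the cone of completable matrices as well.

\begin{lemma}\label{lem:minor}
If $G'$ is a minor of $G$, then $\sxd(G')\le\sxd(G)$.
\end{lemma}
\begin{proof}
The cone $\cS_+(G)^*$ consists of the diagonal and edge entries of Gram matrices. Deleting a vertex or an edge corresponds to a coordinate projection. Contracting $uv$ corresponds to imposing $X_{uu}-2X_{uv}+X_{vv}=0$, which makes two Gram vectors equal, and then projecting. Both operations preserve the existence of a $K$-lift.
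\end{proof}

\subsection{Three facts about positive definite matrices}
The matrices of factor width at most $k$ form a closed cone, because the positive semidefinite summands of $Q$ are bounded by $Q$. So, in bounding $\fw(G)$, we need only consider positive definite matrices.

\begin{lemma}\label{lem:schur}
If $Q\succ0$ and $F\subseteq V$, then $\fw(Q)\le\fw(Q_F)+|V\setminus F|$.
\end{lemma}
\begin{proof}
Let $S=V\setminus F$. Completing the square gives $Q[x]=Q_F[x_F+Bx_S]+Q'[x_S]$ for some matrix $B$ and some $Q'\succ0$. Substitute a decomposition of $Q_F$.
\end{proof}

The next lemma is an instance of the barrier method of Batson, Spielman, and Srivastava~\cite{BSS}.

\begin{lemma}\label{lem:barrier}
Let $N\succ0$ have order at least two, let $\tr N^{-1}\le\Phi$, and let $\delta=1/(2\Phi)$. One can delete an index from $N-\delta$ so that the resulting matrix $N'$ satisfies $N'\succ0$ and $\tr(N')^{-1}\le\Phi$.
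\end{lemma}
\begin{proof}
Since $N\succeq1/\Phi$, we have $N-\delta\succeq N/2$. So $Y=(N-\delta)^{-1}$ satisfies $\tr Y\le2\Phi$ and
\[ \tr Y-\tr N^{-1}=\delta\tr(YN^{-1})\le\delta\tr Y^2. \]
Deleting the index $v$ lowers the trace of the inverse by $(Y^2)_{vv}/Y_{vv}$. For some $v$ this is at least $\tr Y^2/\tr Y\ge\delta\tr Y^2$.
\end{proof}

The last fact uses polynomial approximation to localize a function of a sparse matrix, as in~\cite{BG}.

\begin{lemma}\label{lem:cond}
Let $N\succ0$ have order at most $n$, condition number at most $\kappa\ge2$, and at most $s$ nonzero entries in each row. For every integer $t\ge2$,
\[ \fw(N)\le\max\bigl\{s^{O(\sqrt\kappa\log(\kappa t))},\;2\lceil n/t\rceil\bigr\}. \]
\end{lemma}
\begin{proof}
Scale $N$ so that its spectrum lies in $[1,\kappa]$, and put $\eta=1/(2t)$. The function $\sqrt{x-1/2}$ is analytic and $O(\sqrt\kappa)$ in a Bernstein ellipse for this interval with parameter $1+\Omega(1/\sqrt\kappa)$. By~\cite[Theorem 8.2]{Tre}, there is a polynomial $p$ of degree $j=O(\sqrt\kappa\log(\kappa t))$ such that
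\[ N=p(N)^2+\tfrac12+E,\qquad\|E\|\le\eta. \]
The rows of $p(N)$ have weight at most $s^j$, so $\fw(p(N)^2)\le s^j$. Divide the indices into $t$ parts of size at most $\lceil n/t\rceil$. Then $\frac12+E$ is the sum of the positive semidefinite blocks $\eta+E_{aa}$, one for each part, and
$\left[\begin{smallmatrix}\eta&E_{ab}\\E_{ba}&\eta\end{smallmatrix}\right]$, one for each pair of parts.
\end{proof}

\subsection{Expanders}
We use the following theorem of Chuzhoy and Nimavat. They report that Krivelevich and Nenadov obtained it independently.

\begin{theorem}[{\cite[Theorem 1.1]{CN}}]\label{thm:CN}
For all $\Delta$ and $\alpha>0$ there is $c>0$ such that every $\alpha$-expander with $n$ vertices and maximum degree at most $\Delta$ contains every graph of size at most $cn/\log n$ as a minor.
\end{theorem}

Call a list $A$ of elements of a finite group $\Gamma$ \emph{$\lambda$-expanding} if it is closed under inversion, with multiplicities, and averaging over $A$ has norm at most $\lambda$ on functions of mean zero. The expander mixing lemma then gives
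\begin{equation}\label{eq:mix}
\#\{(y,a)\in Y\times A\;:\;ay\in Y'\}\le|A|\Bigl(\frac{|Y||Y'|}{|\Gamma|}+\lambda\sqrt{|Y||Y'|}\Bigr),
\end{equation}
and likewise for right multiplication. For each $\lambda>0$, the groups $\mathrm{SL}_2(\mathbb{F}_p)$ have $\lambda$-expanding lists whose length does not depend on the prime $p$. For some $\lambda<1$ this follows from Selberg's theorem~\cite{Lub}, after adding the identity to the list. Taking all products of a fixed length makes $\lambda$ arbitrarily small.

\section{Linearizing a lift and the proof of Theorem~\ref{thm:exact}}\label{sec:exact}

We follow Scheiderer~\cite{Sch} in studying a lift at a general point. We then use invariance under scaling of the variables, which is also exploited in~\cite{BKT}.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The cone $\cS_+(G)$ consists of those sums of positive semidefinite principal blocks of order $\fw(G)$ that have pattern $G$. This description is a lift, so $\sxd(G)\le\fw(G)$. Together with Lemma~\ref{lem:schur}, this gives $\sxd(\widehat G)\le\fw(\widehat G)\le\fw(G)+1$. It remains to show that $\fw(G)\le k-1$, where $k=\sxd(\widehat G)$.

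View $C=\cS_+(\widehat G)$ as a cone of nonnegative quadratic polynomials on $\RR^n$, and take a lift as in~\eqref{eq:dual}. Evaluation at $x$ is an element $e_x$ of $C^*$, so there is $A(x)=(A_i(x))_i\in K$ with $\pi^*e_x-A(x)\in L^\perp$. We can choose $A(x)$ semialgebraically in $x$~\cite{BCR}. If $f=\pi(B)$ with $B\in K\cap L$, then
\[ f(x)=\sum_i\langle A_i(x),B_i\rangle=\sum_i\bigl\|B_i^{1/2}A_i(x)^{1/2}\bigr\|_{\mathrm{Frob}}^2. \]
The entries of each column of each $A_i^{1/2}$ span a space of semialgebraic functions of dimension at most $k$. Call these spaces $U_1,\dots,U_N$. Every $f\in C$ is a sum of squares of functions in $\bigcup_jU_j$.

Outside a nowhere dense set, all these functions are differentiable, and each $U_j$ either vanishes identically near the point or contains a function that is nonzero there. Fix such a point $x_0$. Then each space
\[ L_j=\{\nabla u(x_0)\;:\;u\in U_j,\ u(x_0)=0\} \]
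has dimension at most $k-1$. For $Q\in\cS_+(G)$, decompose $f(x)=Q[x-x_0]$. Every square vanishes at $x_0$. Comparing terms of second order shows that $Q=\sum_jX_j$, where $X_j\succeq0$ has range in $L_j$.

The spaces $L_j$ do not depend on $Q$. Let $D_t=\diag(t,t^2,\dots,t^n)$ for $t>0$, and apply the last conclusion to $D_t^{-1}QD_t^{-1}\in\cS_+(G)$. We obtain $Q=\sum_jX_j(t)$, where $0\preceq X_j(t)\preceq Q$ and $X_j(t)$ has range in $D_tL_j$. A basis of $L_j$ in echelon form shows that $D_tL_j$ tends to a coordinate subspace of the same dimension as $t\to0$. Along a subsequence all the $X_j(t)$ converge, and each limit is supported on at most $k-1$ indices. So $\fw(Q)\le k-1$.
\end{proof}

\section{Covering trees and the proof of Theorem~\ref{thm:upper}}\label{sec:upper}

In this section implied constants depend only on $\Delta$. Set
\[ r=\Bigl\lfloor\frac{c\,g}{(\log g)^2}\Bigr\rfloor,\qquad\varepsilon=\frac1r,\qquad R=\lceil2r\log(16r^2)\rceil+4r, \]
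where $c=c(\Delta)>0$ is small. We must show that $\fw(G)=O(n/r)$, and the theorem is trivial if $r$ is bounded. So we assume that $r$ is large. Then $20r\le R$ and $6R\le g-2$.

Fix $Q\succ0$ with pattern $G$, and delete the edges on which $Q$ vanishes. Let $T$ be the disjoint union of the universal covering trees of the components of $G$. A matrix $M$ with pattern $G$ lifts, entry by entry, to a bounded operator $\widetilde M$ on $\ell^2(T)$. Functions on the vertices and edges of $G$ also lift to $T$, and we use the same symbols for their lifts.

\subsection{Green's functions on trees}
For $\rho\in[0,1)^E$ and $\sigma\in\{\pm1\}^E$, define a matrix $H(\rho,\sigma)$ by
\begin{equation}\label{eq:bethe}
H(\rho,\sigma)[x]=\sum_{e=uv}w_e(x_u-\sigma_ex_v)^2+\sum_vb_vx_v^2,\qquad
w_e=\frac{\rho_e}{1-\rho_e^2},\quad b_v=1-\sum_{e\ni v}\frac{\rho_e}{1+\rho_e}.
\end{equation}
This is the weighted Bethe Hessian (see~\cite{SKZ}). What matters to us is that $1-\Delta/2\le b_v\le1$, however large the weights $w_e$ are. Write $H(\rho)$ when all signs are positive. If $x$ is finitely supported on one tree of $T$, and this tree is rooted at $o$, then comparing coefficients gives
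\begin{equation}\label{eq:rooted}
\widetilde H(\rho)[x]=x_o^2+\sum_{u\ne o}\frac{(x_u-\rho_ux_{u^-})^2}{1-\rho_u^2}.
\end{equation}
Here $u^-$ is the parent of $u$, and $\rho_u$ belongs to the edge $uu^-$. Let $\Sigma(\rho)_{uv}$ be the product of the $\rho_e$ along the path from $u$ to $v$ in $T$, or zero if there is no path. Since $H(\rho)_{vv}=1+\sum_{e\ni v}\rho_ew_e$, direct multiplication gives, entry by entry,
\begin{equation}\label{eq:inverse}
\widetilde H(\rho)\,\Sigma(\rho)=I.
\end{equation}
The following converse is the classical product formula for Green's functions on trees (see~\cite{Aom}).

\begin{lemma}\label{lem:green}
Let $M$ have pattern $G$ and nonpositive off-diagonal entries. Suppose that $\widetilde M\succeq0$ has a bounded inverse with unit diagonal. Then $M=H(\rho)$ for some $\rho\in[0,1)^E$, and $\widetilde M^{-1}=\Sigma(\rho)$.
\end{lemma}
\begin{proof}
Let $\Sigma=\widetilde M^{-1}$. A Neumann series shows that its entries are nonnegative, and positive definiteness shows that its off-diagonal entries are less than one. By invariance under deck transformations, $\rho_{uv}=\Sigma_{uv}$ defines a function on the edges of $G$. The inverse of $\widetilde M$ with the vertex $v$ deleted has entries $\Sigma_{uu'}-\Sigma_{uv}\Sigma_{vu'}$, and these vanish when $v$ separates $u$ from $u'$. Hence $\Sigma=\Sigma(\rho)$, and~\eqref{eq:inverse} gives $M=H(\rho)$.
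\end{proof}

Call an edge \emph{strong} if $\rho_e>1-1/(8r)$. Every other edge has $1/(1-\rho_e^2)\le8r$.

\begin{lemma}\label{lem:local}
Suppose that $\|\Sigma(\rho)\|\le2r$.
\begin{enumerate}
\item Each component formed by the strong edges, in $T$ or in $G$, has fewer than $4r$ vertices.
\item For each $v\in T$ there is $y\ge0$, supported within distance $R$ of $v$, with $y_v=1$ and $\widetilde H(\rho)[y]\le2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\Sigma=\Sigma(\rho)$. On a set of $4r$ vertices connected by strong edges, all entries of $\Sigma$ would exceed $1/2$, forcing $\|\Sigma\|>2r$. This proves the first statement for $T$. Each component in $G$ is the image of a component in $T$.

For every $u$ we have $\sum_{u'}\Sigma_{uu'}^2=(\Sigma^2)_{uu}\le2r$. Root the tree at $v$. Let $\ell_t$ be the sum of $\Sigma_{uv}^2$ over the vertices $u$ at depth $t$, and let $\tau_t=\sum_{s\ge t}\ell_s$. Grouping vertices by their ancestor at depth $t$, the product formula gives $\tau_t\le2r\ell_t$. So $\tau_0\le2r$ and $\tau_{t+1}\le(1-1/(2r))\tau_t$. It follows that $\tau_{R-4r}\le1/(8r)$.

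Let $U$ be the union of the strong components that meet the ball of radius $R-4r$ about $v$, counting single vertices as components. Put $y_u=\Sigma_{uv}$ on $U$ and $y_u=0$ elsewhere. Only the root and the edges leaving $U$ contribute to~\eqref{eq:rooted}. These edges are not strong, so $\widetilde H(\rho)[y]\le1+8r\tau_{R-4r}\le2$.
\end{proof}

\subsection{A normal form}
The lift of $Q$ need not be positive semidefinite. The next proposition shows that a small diagonal correction repairs this, provided the variables are measured on the right scales. The argument with slabs is in the spirit of Nilli's proof of the Alon--Boppana bound~\cite{Nil}.

\begin{proposition}\label{prop:normal}
There are a positive diagonal matrix $S$ and parameters $\rho,\sigma$ such that
\[ SQS=H(\rho,\sigma)-\varepsilon\qquad\text{and}\qquad\|\Sigma(\rho)\|\le2r. \]
\end{proposition}
\begin{proof}
Let $A$ have the same diagonal as $Q$ and off-diagonal entries $-|Q_{uv}|$. Let $\lambda>0$ be the least eigenvalue of $Q$. A subtree of $T$ of diameter at most $6R\le g-2$ maps isomorphically to an induced subtree of $G$. On a tree, the signs of the entries can be changed by changing the signs of variables. Therefore
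\begin{equation}\label{eq:small}
\widetilde A[x]\ge\lambda\|x\|^2\quad\text{if $x$ is supported on a subtree of diameter at most $6R$.}
\end{equation}
Let $\cM$ be the set of positive functions $m$ on $V$ such that
\[ \widetilde A+m/2\succeq0\qquad\text{and}\qquad m_v\,\bigl((\widetilde A+m)^{-1}\bigr)_{vv}\ge\varepsilon\quad\text{for all $v$}. \]
Large constant functions belong to $\cM$. For $m\in\cM$, let $S$ be the diagonal matrix with $S_{vv}^2=((\widetilde A+m)^{-1})_{vv}$. By Lemma~\ref{lem:green}, $H:=S(A+m)S$ equals $H(\rho)$ for some $\rho$. Also $\widetilde H\succeq SmS/2\succeq\varepsilon/2$, so $\|\Sigma(\rho)\|\le2r$.

\paragraph{Claim} Every $m\in\cM$ satisfies $\widetilde A+m/4\succeq\lambda$.

Put $\nu=S(3m/4+\lambda)S$. The claim says that $\widetilde H\succeq\nu$. Suppose instead that the largest $\theta$ with $\widetilde H\succeq\theta\nu$ lies in $(0,1)$. Restrict attention to a tree of $T$ on which the spectrum of $\widetilde H-\theta\nu$ contains zero. For $0<s<\theta\min_v\nu_v$, let
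\[ J=\widetilde H-\theta\nu+s. \]
Then $J\preceq\widetilde H$. By~\eqref{eq:small}, $J[x]\ge(\varepsilon/4)\|x\|^2$ whenever $x$ is finitely supported and all components of its support have diameter at most $6R$.

The operator $J^{-1}$ has positive entries and norm $1/s$. So there is a nonzero $\phi\ge0$ in $\ell^2$ such that $f=J^{-1}\phi$ is everywhere positive and $\|\phi\|\le2s\|f\|$. For finitely supported $\chi$, expanding gives
\begin{equation}\label{eq:ground}
J[\chi f]=\cE(\chi)+\sum_v\chi_v^2f_v\phi_v,\qquad\text{where}\quad\cE(\chi)=\sum_{uv}w_{uv}f_uf_v(\chi_u-\chi_v)^2.
\end{equation}
For each $v$ take $y$ from Lemma~\ref{lem:local} and put $\chi^{(v)}=\min\{1,f_v\,y/f\}$. This function equals one at $v$ and is supported within distance $R$ of $v$. Truncation does not increase $\cE$, so~\eqref{eq:ground} gives $\cE(\chi^{(v)})\le f_v^2J[y]\le2f_v^2$.

Root the tree. For $t\in\mathbb{Z}$, let $F_t$ be the sum of $f_v^2$ over the vertices of depth $t$. Define $\chi$ to be one at depths $t,\dots,t+R$. Elsewhere let it be the maximum of the $\chi^{(v)}$ over the vertices $v$ of depth $t$ or $t+R$, an empty maximum being zero. This maximum equals one at those two depths, and $\cE$ is subadditive under maxima. Hence $\cE(\chi)\le2(F_t+F_{t+R})$. The support of $\chi$ lies between depths $t-R$ and $t+2R$, so its components have diameter at most $6R$. By~\eqref{eq:ground},
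\[ \frac\varepsilon4\,(F_t+\dots+F_{t+R})\le2(F_t+F_{t+R})+\sum_{t-R\le\operatorname{depth}(v)\le t+2R}f_v\phi_v. \]
Sum over $t$ and divide by $\|f\|^2$. We obtain $\varepsilon(R+1)/4\le4+2s(3R+1)$. Since $R\ge20r$, this is false for small $s$, and the claim follows.

\medskip
By the claim, $((\widetilde A+m)^{-1})_{vv}\le1/\lambda$, and so $m_v\ge\varepsilon\lambda$, throughout $\cM$. Thus $\cM$ is closed in $\RR^V$, and some $m\in\cM$ minimizes $\sum_vm_v$. Suppose that $m_vS_{vv}^2>\varepsilon$ for some $v$, and decrease $m_v$ slightly. The first condition defining $\cM$ persists by the claim. The second persists at $v$ by continuity, and at the other vertices because the inverse increases. This contradicts minimality.

Hence $SmS=\varepsilon$ and $SAS=H(\rho)-\varepsilon$. Restoring the signs of the entries of $Q$ completes the proof.
\end{proof}

Diagonal scaling preserves factor width, so from now on we assume that $Q=H(\rho,\sigma)-\varepsilon$.

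\subsection{Returning to the finite graph}

\begin{lemma}\label{lem:trace}
We have $\tr(Q+\varepsilon)^{-1}\le6n$.
\end{lemma}
\begin{proof}
Let $\rho'_e=\min\{\rho_e,1-\varepsilon/\Delta\}$ and $M=H(\rho',\sigma)$. Passing from $\rho$ to $\rho'$ does not raise any $w_e$, and raises each $b_v$ by at most $\varepsilon$. So $Q\succeq M-2\varepsilon$. Since also $Q\succeq0$, the ordered eigenvalues satisfy
\[ \lambda_i(Q)+\varepsilon\ge\tfrac12\max\{\varepsilon,\lambda_i(M)\}. \]
Both $M$ and $\widetilde M$ have norm at most $\Lambda=2\Delta^2r+\Delta$. Up to the signs of variables, $\widetilde M$ is $\widetilde H(\rho')$. The operator $\Sigma(\rho')$ is bounded, because its entries lie between zero and those of $\Sigma(\rho)$. By~\eqref{eq:rooted} and~\eqref{eq:inverse}, the spectrum of $\widetilde M$ lies in $(0,\Lambda]$, and $\widetilde M^{-1}$ has unit diagonal.

Let $P$ be a Chebyshev polynomial for the interval $[\varepsilon,\Lambda]$, normalized so that $P(0)=1$. Degree $O(\sqrt{\Lambda/\varepsilon})=O(r)$ suffices to make $|P|\le1/2$ on this interval. On $(-\infty,\varepsilon]$ the polynomial $P$ is positive, decreasing, and convex. So the polynomial $p(x)=(1-P(x))/x$ is nonincreasing there, and
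\[ p(x)\ge\frac1{2\max\{\varepsilon,x\}}\quad(x\le\Lambda),\qquad p(x)\le\frac3{2x}\quad(0<x\le\Lambda). \]
Closed walks shorter than $g$ lift to closed walks in $T$, and $\deg p<g$. Hence $p(M)_{vv}=p(\widetilde M)_{vv}\le3/2$. We conclude that $\tr(Q+\varepsilon)^{-1}\le4\tr p(M)\le6n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Start from $Q+\varepsilon$ and apply Lemma~\ref{lem:barrier}, with $\Phi=6n$, a total of $\lceil24n/r\rceil$ times. The accumulated shift is at least $2\varepsilon$. We obtain $F\subseteq V$ with $|V\setminus F|=O(n/r)$ and $Q_F\succeq\varepsilon$.

Let $L$ be the contribution of the strong edges to the first sum in~\eqref{eq:bethe}, and let $D=(L+I)_F$. By Lemma~\ref{lem:local}, $D$ is block diagonal with blocks of order less than $4r$. The other edges contribute a positive semidefinite matrix of norm at most $16\Delta r$, and $-\Delta\le b_v-\varepsilon\le1$. Therefore
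\[ D\preceq Q_F+\Delta+1\preceq\bigl(1+(\Delta+1)r\bigr)Q_F\qquad\text{and}\qquad Q_F\preceq(16\Delta r+1)D. \]
So $N=D^{-1/2}Q_FD^{-1/2}$ has condition number $O(r^2)$. It has $O(r^2)$ nonzero entries in each row, since each block is adjacent to at most $4\Delta r$ others. Lemma~\ref{lem:cond}, with $t=r^2$, gives
\[ \fw(N)\le\max\bigl\{e^{O(r\log^2r)},\;2\lceil n/r^2\rceil\bigr\}. \]
We have $r\log^2r\le cg\le c\log n$, so for small $c$ the first term is at most $\sqrt n$. Thus $\fw(N)=O(n/r^2)$. Multiplication by $D^{1/2}$ increases weights by a factor of at most $4r$, so $\fw(Q_F)=O(n/r)$. Finally, Lemma~\ref{lem:schur} gives $\fw(Q)=O(n/r)$.
\end{proof}

\section{Real codes and the proof of Theorem~\ref{thm:lower}}\label{sec:lower}

The lower bounds rest on the following construction.

\begin{proposition}\label{prop:hard}
There is $c>0$ such that for every $N\geq 1$, some graph $G$ of size at most $N$ has $\fw(G)\ge cN$.
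\end{proposition}

We will find a sparse system of linear equations, and a sparse quadratic form that restricts on its solution space to a single square $s^2$. The functional $s$ will not be expressible using few variables.

\subsection{The square complex}
We use the left-right Cayley complex of~\cite{DELLM} and the codes of Leverrier and Z\'emor~\cite{LZ}, which build on work of Panteleev and Kalachev~\cite{PK}. We need real coefficients and bounded homology, so we give full proofs. The use of very different degrees in the two directions is borrowed from Lin and Hsieh~\cite{LH}, and the planting of the all-ones vector from Golowich and Kaufman~\cite{GK}.

Let $\Gamma=\mathrm{SL}_2(\mathbb{F}_p)$. Take a $(1/200)$-expanding list $A$ of length $d\ge35$. Then take a $\lambda$-expanding list $B$ with $|B|>3$, where $\lambda=1/(16d(d+6))$. We arrange that each list consists of three copies of a shorter list. Both lengths are independent of $p$, as are all constants in this section.

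The elements of $\Omega=\Gamma\times A\times B$ are called \emph{squares}. For $i,j\in\{0,1\}$, the \emph{corner of type $ij$} of $(\gamma,a,b)$ is $a^i\gamma b^j$. The squares with a given corner of type $ij$ form an $A\times B$ array, which we call a \emph{view} of type $ij$. Views of types $0j$ and $1j$ have the same rows, which we call \emph{rows of type $j$}. Views of types $i0$ and $i1$ have the same columns, which we call \emph{columns of type $i$}. The views, rows, or columns of any one type partition $\Omega$.

Fix subspaces $C_0,C_1\subseteq\RR^A$ and $C'_0,C'_1\subseteq\RR^B$. Let $\cC_i\subseteq\RR^\Omega$ consist of the vectors whose columns of type $i$ all lie in $C_i$. Let $\cR_j$ consist of those whose rows of type $j$ all lie in $C'_j$. Membership of $\cC_i\cap\cR_j$ means that each view of type $ij$ lies in $C_i\otimes C'_j$. Membership of $\cC_i+\cR_j$ is also a separate condition on each such view.

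A \emph{relation} is an equation
\[ c_0+c_1+r_0+r_1=0,\qquad c_i\in\cC_i,\quad r_j\in\cR_j. \]
It is \emph{trivial} if it is a sum of relations in which $c_i=-r_j$ for some $i,j$ and the other two terms vanish.

\begin{lemma}\label{lem:exact}
Suppose that every nonzero vector in $C_0,C_1,C'_0,C'_1$ has more than a quarter of its entries nonzero. There is $\delta>0$, depending only on $|A|$ and $|B|$, such that every relation of total weight at most $\delta|\Gamma|$ is trivial.
\end{lemma}
\begin{proof}
Let $\cA$ be the $d$-regular bipartite multigraph on $\Gamma\times\{0,1\}$ in which the edge $(\gamma,a)$ joins $(\gamma,0)$ to $(a\gamma,1)$. The group acts on $\cA$ by right multiplication. For fixed $b$, the squares $(\gamma,a,b)$ form a \emph{slice}. We identify them with the edges of $\cA$, so that the columns in the slice correspond to the vertices of $\cA$. The rows of each type are also indexed by edges of $\cA$: the row $e$ of type $j$ meets slice $b$ in the edge $eb^{-j}$. Let $E_j$ index the nonzero rows of $r_j$, and let $\omega=|E_0|+|E_1|$.

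A \emph{move} adds a trivial relation supported on one view. Make moves for as long as some move decreases $\omega$. There are at most $\delta|\Gamma|$ of them, so the total weight remains $O(\delta|\Gamma|)$. We show that the final relation is zero. All vertex sets below have size $O(\delta|\Gamma|)$. If $\delta$ is small, \eqref{eq:mix} gives two properties of such sets.
\begin{enumerate}
\item[(E1)] They induce subgraphs of $\cA$ of average degree at most $d/100$.
\item[(E2)] For two such sets, $\#\{(v,b)\in Y\times B:vb\in Y'\}\le\lambda|B|(|Y|+|Y'|)$.
\end{enumerate}

Build a vertex set $Z_j$, starting from the empty set. Add a vertex whenever at least $d/16$ of its edges belong to $E_j$ or lead into the current set. At every stage, inductively, (E1) gives $|Z_j|d/16\le2\omega+|Z_j|d/200$. Hence $|Z_j|\le\omega$.

In slice $b$, all nonzero columns of $c_0$ and $c_1$ occur at vertices of $Z_0\cup Z_1b^{-1}$. To see this, let $Y$ be the set of exceptions. The column at a vertex of $Y$ has more than $d/4$ nonzero entries. Fewer than $d/8$ of the corresponding edges belong to $E_0\cup E_1b^{-1}$ or lead into $Z_0\cup Z_1b^{-1}$. On each of the others, the relation forces the opposite end to lie in $Y$. By (E1), $Y$ is empty. In particular, if $\omega=0$ then the relation is zero.

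Suppose that $\omega>0$. Reindexing the squares by $(\gamma b,a,b^{-1})$ exchanges the two types of rows, so we may assume that $|E_0|\ge\omega/2$. Call $v$ a \emph{candidate} if either
\begin{enumerate}
\item[(i)] $v\notin Z_0$, and an edge of $E_0$ joins $v$ to another vertex outside $Z_0$; or
\item[(ii)] $v\in Z_0$, and fewer than $d/32$ of its edges lead into $Z_0$.
\end{enumerate}
By (E1), at least half the vertices of $Z_0$ are candidates. Every edge of $E_0$ meets $Z_0$ or a candidate of type (i). So the number of candidates lies between $\omega/(4d)$ and $3\omega$.

Let $Y'$ consist of $Z_1$, its neighbors, and the ends of the edges in $E_1$. Then $|Y'|\le(d+3)\omega$. By (E2), some candidate $v$ has $vb\in Y'$ for at most $4d(d+6)\lambda|B|=|B|/4$ values of $b$. Call the other values \emph{good}. Let $A'\subseteq A$ label the edges from $v$ to vertices outside $Z_0$. In a good slice, both $r_1$ and the column at the opposite end vanish on each of these edges. So $r_0$ agrees on them with the negative of the column at $v$.

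In case (i), the column at $v$ also vanishes in every good slice. Then some nonzero row of $r_0$ has weight at most $|B|/4$, which is impossible.

In case (ii), write $v=(\gamma,i)$ and consider the $A'\times B$ part of the view of $r_0$ of type $i0$ at $\gamma$. Its rows lie in $C'_0$, and its good columns lie in the restriction $C_i|_{A'}$. Apply to each column a linear functional that vanishes on $C_i|_{A'}$. The result is a vector of $C'_0$ of weight at most $|B|/4$, so it is zero. Hence the array lies in $C_i|_{A'}\otimes C'_0$, and extends to an element of $C_i\otimes C'_0$. A move therefore cancels all the rows labeled by $A'$. By the construction of $Z_0$, more than $d/32$ of these are nonzero. The move changes fewer than $d/32$ other rows. So it decreases $\omega$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:code}
There are subspaces $W_0\subseteq W\subseteq\RR^\Omega$ with the following properties, where $W'=W_0^\perp$ and $W'_0=W^\perp$.
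\begin{enumerate}
\item Both $W$ and $W'$ are defined by equations that are each supported on one view.
\item $\dim(W/W_0)=\dim(W'/W'_0)=O(1)$.
\item $W\cap W'$ contains a unit vector $h$.
\item Every vector in $W\setminus W_0$ or $W'\setminus W'_0$ has weight $\Omega(|\Gamma|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let each of $C_0,C_1$ be spanned by the all-ones vector and $d/3$ generic vectors. All maximal minors of its generator matrix are nonzero, as a Vandermonde matrix shows. So the nonzero vectors of $C_i$ and of $C_i^\perp$ have weight greater than $d/4$.

Let $P_i\subseteq\RR^{\Gamma\times A}$ consist of the functions on the edges of $\cA$ whose restriction to the edges at each vertex $(\gamma,i)$ lies in $C_i$. We claim that $P_0\cap P_1$ contains only constants. This is a Zariski-open condition, so one example suffices. Let the extra generators of $C_0$ be the coordinate vectors of the first third of $A$, and let those of $C_1$ be the coordinate vectors of the second third. The edges labeled by the last third form a connected graph, so a function in $P_0\cap P_1$ is constant on them. The conditions defining $P_1$ and $P_0$ then force the same value on the first and second thirds, respectively. Choose $C'_0,C'_1$ and define $P'_0,P'_1\subseteq\RR^{\Gamma\times B}$ in the same way, using right multiplication.

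Set
\[ W=(\cC_0+\cR_0)\cap(\cC_1+\cR_1),\qquad W_0=(\cC_0\cap\cR_1)+(\cC_1\cap\cR_0). \]
Then $W'=(\cC_0^\perp+\cR_1^\perp)\cap(\cC_1^\perp+\cR_0^\perp)$, and the first property holds.

The map sending a relation to $c_0+r_0$ has image $W$ and sends trivial relations into $W_0$. By decomposing one view at a time, we can obtain any $x\in W$ from a relation whose weight is at most a constant times that of $x$. So Lemma~\ref{lem:exact} gives the fourth property for $W$. The same argument applies to $W'$, using the orthogonal complements of the four codes and the map $c_0+r_1$.

For the second property, consider the summation maps $\partial:P_0\oplus P_1\to\RR^{\Gamma\times A}$ and $\partial':P'_0\oplus P'_1\to\RR^{\Gamma\times B}$. They are two-term complexes of right and left $\RR\Gamma$-modules, respectively. Identify $(\gamma,a)\otimes(\gamma',b)$ with $(\gamma\gamma',a,b)$. In the middle degree of the tensor product over $\RR\Gamma$, the cycles are the relations, and the boundaries are trivial relations. Since $\RR\Gamma$ is semisimple, the middle homology is
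\[ (\ker\partial\otimes_{\RR\Gamma}\coker\partial')\oplus(\coker\partial\otimes_{\RR\Gamma}\ker\partial'). \]
Both kernels are the one-dimensional trivial module. So this space has dimension at most $|B|+|A|$, and $W/W_0$ is a quotient of it.

Finally, $\dim(C'_0+C'_1)\le2|B|/3+1<|B|$. Choose a nonzero $\phi$ orthogonal to this sum, and put $h(\gamma,a,b)=\phi_b$, normalized to unit length. Its columns are constant, so $h\in\cC_0\cap\cC_1\subseteq W$. Also $h\in\cR_0^\perp\cap\cR_1^\perp\subseteq W'$.
\end{proof}

\subsection{From codes to factor width}
We obtain a square by pairing a code with its dual, as in multiplicative secret sharing~\cite{CDM}. We impose dense equations by flows on an expander, a device analogous to the gauging construction of~\cite{WY}.

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Let
\[ U=\{(x_0+sh,\;y_0+sh)\;:\;x_0\in W_0,\ y_0\in W'_0,\ s\in\RR\}. \]
For $z=(x,y)\in U$ we have $s=\langle x,h\rangle$ and $\langle x,y\rangle=s^2$. Suppose that $s=\langle a,x\rangle+\langle b,y\rangle$ on $U$. Then $a\in W'$ and $b\in W$. If both $a\in W'_0$ and $b\in W_0$, the right side would vanish at $(h,h)$. So, by Lemma~\ref{lem:code}, every such expression for $s$ uses $\Omega(|\Gamma|)$ coordinates.

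The space $U$ is cut out of $W\times W'$ by $O(1)$ further equations $\sum_i\beta_iz_i=0$. Take a cubic $\alpha$-expander on the $2|\Omega|$ coordinates, with $\alpha>0$ fixed~\cite{Bol}, and orient its edges. For each further equation, introduce a new variable on every edge and require the divergence of this flow at $i$ to equal $\beta_iz_i$. Such a flow exists exactly when the equation holds. Together with the equations for $W\times W'$, this gives a sparse system whose solution space $U^+$ projects onto $U$.

Suppose that $s$ is a combination of $k$ coordinates on $U^+$. Circulations can be added to each flow without changing $s$. So the coefficients of each flow are the gradient of a potential $\psi$, and this gradient has weight at most $k$. By expansion, the level sets of $\psi$ with at most $|\Omega|$ elements contain at most $2k/\alpha$ vertices in total. There is at most one other level set, and we may take $\psi$ to vanish on it. Summation by parts replaces the flow terms by $\pm\sum_i\psi_i\beta_iz_i$. Thus $s$ is a combination of $O(k)$ coordinates on $U$, and so $k=\Omega(|\Gamma|)$.

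Let the vertices of $G$ be all the variables. Join two variables if they occur in a common equation of the sparse system, and join $x_i$ to $y_i$ for each $i\in\Omega$. This graph has size $O(|\Gamma|)$. Let $q$ be the sum of the squares of the equations, so that $\ker q=U^+$. For every $t>0$, the form $\langle x,y\rangle+t\|\cdot\|^2$ is positive definite on $U^+$. Adding a large multiple of $q$ makes it positive definite everywhere, and the result has pattern $G$.

Let $k=\fw(G)$. Decompose this form and restrict it to $U^+$. We find that $s^2+t\|\cdot\|^2=\sum_{|I|=k}q_{I,t}$ on $U^+$, where $q_{I,t}$ is a sum of squares of functionals in the span of the coordinates in $I$. As forms on $U^+$, the $q_{I,t}$ are bounded as $t\to0$. Passing to a subsequence gives a decomposition of $s^2$ of the same kind. Every nonzero square in it is a multiple of $s^2$. So $s$ is a combination of $k$ coordinates, and $\fw(G)=\Omega(|\Gamma|)$.

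By Bertrand's postulate, consecutive orders of the groups $\mathrm{SL}_2(\mathbb{F}_p)$ have bounded ratio. This proves the proposition for large $N$. For small $N$ a single vertex suffices, after decreasing $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Proposition~\ref{prop:hard} and Theorem~\ref{thm:exact}, for every $N$ there is a graph $\widehat G_N$ of size $O(N)$ with $\sxd(\widehat G_N)=\Omega(N)$.

For the first statement, replace each vertex of $\widehat G_N$ by a path so that all degrees are at most three. Then subdivide every edge $g$ times. The result has $O(gN)$ vertices and girth at least $g$, and it contains $\widehat G_N$ as a minor. Take $N$ to be a small multiple of $n/g$, add isolated vertices, and apply Lemma~\ref{lem:minor}. If $n/g$ is bounded the statement is trivial.

For the second statement, take $N$ to be a small multiple of $n/\log n$, and apply Theorem~\ref{thm:CN} and Lemma~\ref{lem:minor}.
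\end{proof}

\section{Discussion}\label{sec:disc}

We have shown that treewidth does not determine the optimal block order of a sparse semidefinite cone up to a constant factor. Among graphs of maximum degree three and linear treewidth, some require blocks of linear order, while a random cubic graph requires order $n/(\log n)^{1+o(1)}$.

A factor $(\log\log n)^2$ remains between the bounds in Corollary~\ref{cor:random}. One logarithm comes from the accuracy of the approximate square root, and the other from the size of the strong components. We do not know whether the true order is $n/\log n$. We also do not know whether $\sxd(G)=\fw(G)$ for every graph. Our proof uses translations of the variables, which preserve $\cS_+(\widehat G)$ but are not available for a general pattern.

Our upper bounds concern the order of the blocks, and do not give a faster algorithm. The lift has one block for each subset of the relevant size, which for a random regular graph is $2^{o(n)}$ blocks, but superpolynomially many. The natural next question is whether an unbounded improvement on treewidth is possible with polynomially many blocks.

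Finally, our lower bounds use the positive semidefinite structure of the factors. It would be interesting to know whether they extend to hyperbolicity cones of low degree, or to the cones with short chains of faces studied in~\cite{Sau}.

\begin{thebibliography}{DELLM22}

\bibitem[AHMR88]{AHMR} J.~Agler, W.~Helton, S.~McCullough, and L.~Rodman. Positive semidefinite matrices with a given sparsity pattern. \emph{Linear Algebra Appl.}, 107:101--149, 1988.

\bibitem[Aom91]{Aom} K.~Aomoto. Point spectrum on a quasi homogeneous tree. \emph{Pacific J. Math.}, 147, 1991.

\bibitem[Ave19]{Ave} G.~Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. \emph{SIAM J. Appl. Algebra Geom.}, 3:128--151, 2019.

\bibitem[BC07]{BC} M.~Belk and R.~Connelly. Realizability of graphs. \emph{Discrete Comput. Geom.}, 37, 2007.

\bibitem[BCPT05]{BCPT} E.~Boman, D.~Chen, O.~Parekh, and S.~Toledo. On factor width and symmetric H-matrices. \emph{Linear Algebra Appl.}, 405, 2005.

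\bibitem[BCR98]{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem[BG99]{BG} M.~Benzi and G.~Golub. Bounds for the entries of matrix functions with applications to preconditioning. \emph{BIT}, 39, 1999.

\bibitem[BKT22]{BKT} M.~Bodirsky, M.~Kummer, and A.~Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.

\bibitem[Bol88]{Bol} B.~Bollob\'as. The isoperimetric number of random regular graphs. \emph{European J. Combin.}, 9, 1988.

\bibitem[BSS12]{BSS} J.~Batson, D.~Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41, 2012.

\bibitem[CDM00]{CDM} R.~Cramer, I.~Damg{\aa}rd, and U.~Maurer. General secure multi-party computation from any linear secret-sharing scheme. In \emph{EUROCRYPT}, 2000.

\bibitem[CN19]{CN} J.~Chuzhoy and R.~Nimavat. Large minors in expanders. arXiv:1901.09349.

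\bibitem[DELLM22]{DELLM} I.~Dinur, S.~Evra, R.~Livne, A.~Lubotzky, and S.~Mozes. Locally testable codes with constant rate, distance, and locality. In \emph{STOC}, 2022.

\bibitem[Faw19]{Faw} H.~Fawzi. On representing the positive semidefinite cone using the second-order cone. \emph{Math. Program.}, 175, 2019.

\bibitem[FMP18]{FMP} Y.~Faenza, G.~Mu\~noz, and S.~Pokutta. New limits of treewidth-based tractability in optimization. arXiv:1807.02551.

\bibitem[GJSW84]{GJSW} R.~Grone, C.~R.~Johnson, E.~M.~S\'a, and H.~Wolkowicz. Positive definite completions of partial Hermitian matrices. \emph{Linear Algebra Appl.}, 58:109--124, 1984.

\bibitem[GK24]{GK} L.~Golowich and T.~Kaufman. NLTS Hamiltonians and strongly-explicit SoS lower bounds from low-rate quantum LDPC codes. In \emph{ITCS}, 2024.

\bibitem[GPT13]{GPT} J.~Gouveia, P.~A.~Parrilo, and R.~R.~Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.}, 38:248--264, 2013.

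\bibitem[LH22]{LH} T.-C.~Lin and M.-H.~Hsieh. $c^3$-locally testable codes from lossless expanders. In \emph{ISIT}, 2022.

\bibitem[Lub94]{Lub} A.~Lubotzky. \emph{Discrete Groups, Expanding Graphs and Invariant Measures}. Birkh\"auser, 1994.

\bibitem[LZ22]{LZ} A.~Leverrier and G.~Z\'emor. Quantum Tanner codes. In \emph{FOCS}, 2022.

\bibitem[Nil91]{Nil} A.~Nilli. On the second eigenvalue of a graph. \emph{Discrete Math.}, 91, 1991.

\bibitem[PK22]{PK} P.~Panteleev and G.~Kalachev. Asymptotically good quantum and locally testable classical LDPC codes. In \emph{STOC}, 2022.

\bibitem[Sau19]{Sau} J.~Saunderson. Limitations on the expressive power of convex cones without long chains of faces. arXiv:1902.06401.

\bibitem[Sch18]{Sch} C.~Scheiderer. Spectrahedral shadows. \emph{SIAM J. Appl. Algebra Geom.}, 2, 2018.

\bibitem[SKZ14]{SKZ} A.~Saade, F.~Krzakala, and L.~Zdeborov\'a. Spectral clustering of graphs with the Bethe Hessian. In \emph{NIPS}, 2014.

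\bibitem[SP21]{SP} D.~Song and P.~A.~Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080.

\bibitem[Tre13]{Tre} L.~N.~Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.

\bibitem[WY24]{WY} D.~Williamson and T.~Yoder. Low-overhead fault-tolerant quantum computation by gauging logical operators. arXiv:2410.02213.

\bibitem[ZFP21]{ZFP} Y.~Zheng, G.~Fantuzzi, and A.~Papachristodoulou. Chordal and factor-width decompositions for scalable semidefinite and polynomial optimization. arXiv:2107.02379.

\end{thebibliography}

\end{document}
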